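\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{tikz}
\usepackage[sc]{mathpazo}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Random Two-Sided Matching Markets with $0/1$ Utilities:\\
Five Phases for the Existence of Efficient and Envy-Free Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every one-sided matching market has a Pareto-optimal and envy-free allocation, by the theorem of Hylland and Zeckhauser. Tr\"obst and Vazirani showed that a two-sided market need not have one, even under $0/1$ utilities. Their counterexample has three agents on each side.

We ask whether this failure is typical of large markets. Take $n$ agents on each side, and let each agent like each agent on the other side independently with probability $p$. As $p$ grows, the answer changes four times. With high probability, a Pareto-optimal and envy-free allocation exists below $p=n^{-5/4}$, does not exist from there to $\ln n/n$, exists from there to $n^{-5/8}$, does not exist from there to $\sqrt{\ln n/n}$, and exists beyond that. We find the limiting probability of existence at the first and third thresholds, and locate the other two up to constant factors.
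\end{abstract}

\section{Introduction}

The Hylland--Zeckhauser mechanism \cite{HZ} uses prices to produce, in any one-sided matching market with cardinal utilities, an allocation that is envy-free and Pareto-optimal (EF+PO). Bogomolnaia and Moulin \cite{BM} obtained such allocations in two-sided markets whose utilities are symmetric and dichotomous, i.e., $0/1$. Tr\"obst and Vazirani \cite{TV1} showed that neither restriction can be dropped. In later work \cite{TV2} they recovered existence by passing to justified envy-freeness and weak Pareto optimality.

These are worst-case results, and they do not say whether a large market is likely to be affected. For indivisible goods, the corresponding question has been studied since Dickerson et al.\ \cite{DGKPS}. Manurangsi and Suksompong \cite{MS} found that the likely existence of envy-free allocations depends on whether the number of agents divides the number of goods, and Bai and G\"olz \cite{BG} studied EF+PO allocations for agents with different value distributions. In those models the obstacle is indivisibility, and it disappears once lotteries are allowed. We know of no average-case result on EF+PO lotteries in two-sided markets.

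In this paper we study the random version of the dichotomous model of \cite{TV1}. There are two sides $A$ and $B$, with $n$ agents each. For every ordered pair $(v,w)$ of agents on opposite sides, independently with probability $p=p(n)$, agent $v$ \emph{likes} $w$. We then draw an arc $v\to w$ and call $v$ an \emph{admirer} of $w$. An \emph{allocation} is a fractional perfect matching $x$ of the complete bipartite graph, with $x_{vw}=x_{wv}$. It gives $v$ the utility $u_v=\sum_{w:\,v\to w}x_{vw}$. It is \emph{envy-free} if $u_v\ge\sum_{w:\,v\to w}x_{v'w}$ whenever $v$ and $v'$ are on the same side. It is \emph{Pareto-optimal} if no allocation raises one of the $2n$ utilities without lowering another.

Let $\Phi(n,p)$ be the probability that an EF+PO allocation exists. We prove that, for any fixed $\epsilon>0$,
\[
\Phi(n,p)=o(1)+
\begin{cases}
\exp(-6n^5p^4) & \text{if } p\le \frac{\ln n}{10n},\\[4pt]
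\exp(-n^5p^8) & \text{if } \frac{200\ln n}{n}\le p\le \frac1{10}\sqrt{\frac{\ln n}{n}},\\[4pt]
1 & \text{if } p\ge(1+\epsilon)\sqrt{\frac{\ln n}{n}}.
\end{cases}
\]
So the impossibility holds for almost all markets in two separate ranges of densities, and fails for almost all markets in a range between them.

The two ranges have different causes. In the first, the market has a five-agent component that cannot be treated both fairly and efficiently. In the second, every agent likes polynomially many others and the obstruction is global. Efficiency and envy-freeness together force one common weight on all isolated mutually liking pairs in the market. A single five-agent pattern, harmless on its own, then makes every value of this weight impossible.

\section{Our Results}

Write $\ell=\ln n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$, and inequalities are asserted for large $n$. We use Chernoff's bounds and the moment methods as in \cite{JLR}. A pair of agents on opposite sides is \emph{mutual}, \emph{one-way} or \emph{null} if it carries two, one or no arcs. Every envy-free allocation satisfies
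\begin{equation}\label{eq:ef}
v\to w\quad\Longrightarrow\quad u_v\ \ge\ \max_{v'}x_{v'w}\ >\ 0 .
\end{equation}

\begin{theorem}\label{thm:sparse}
If $p\le \ln n/(10n)$, then $\Phi(n,p)=\exp(-6n^5p^4)+o(1)$.
\end{theorem}

\begin{proof}
A \emph{fork} is a connected component of the graph of non-null pairs that consists of four one-way pairs $va,va',vw,wz$ on five agents. It is \emph{bad} if $v\to w$ and at least one of $a,a'$ likes $v$; see Figure~\ref{fig}.

First we show that a market with a bad fork has no EF+PO allocation $x$. Say $a\to v$. Any fractional matching extends to a perfect one without lowering any utility, so $x$ admits no Pareto improvement among fractional matchings of the fork. Hence $x_{vw}+x_{wz}=1$, since otherwise we could raise $x_{wz}$. If $a'\to v$, then \eqref{eq:ef} for $a$ and $a'$ gives $x_{vw}\le\frac13$, while \eqref{eq:ef} for $v$ gives $x_{vw}\ge x_{wz}$, a contradiction. If $v\to a'$, then $x_{vw}=0$, since otherwise we could move weight from $vw$ to $va'$ and raise $x_{wz}$. Now \eqref{eq:ef} gives $u_v\ge x_{wz}=1$. So $u_a=x_{va}=0$, contradicting \eqref{eq:ef}.

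Next let $X$ be the number of bad forks. There are $(1+o(1))n^5$ ways to place the underlying tree, and six of its orientations are bad. Thus $\mathbb{E}X=(6+o(1))n^5p^4e^{-10np}$. Distinct components are disjoint, so for each fixed $j$ the $j$th factorial moment of $X$ is $(1+o(1))(\mathbb{E}X)^j$. By passing to subsequences, assume that $n^5p^4$ has a limit in $[0,\infty]$.

If the limit is infinite, then $\mathbb{E}X\to\infty$. This is clear for $np\le1$, and for $1\le np\le\ell/10$ we have $n(np)^4e^{-10np}\ge(\ell/10)^4$. By the second moment method, $X>0$ w.h.p., and we are done.

If the limit is finite, then $\Pr[X=0]=\exp(-6n^5p^4)+o(1)$ by the method of moments. First moments show that w.h.p.\ there is no mutual pair, every component is a tree on at most five agents, and all but $o(n)$ agents are isolated. Assume this and $X=0$. We give each nontrivial component a fractional matching as follows.
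\begin{enumerate}
\item A star with $j$ edges gets $1/j$ on each edge. A path with four edges gets $\frac12$ on each edge.
\item Label a path with three edges $v_1v_2v_3v_4$ so that $v_2\to v_3$. It gets $(1,0,1)$ if $v_2\to v_1$, and $(\frac12,\frac12,\frac12)$ otherwise.
\item A fork with $z\to w\to v$ gets $(\frac13,\frac13,\frac13,\frac23)$ on $(va,va',vw,wz)$. In any other fork that is not bad, $v$ or $w$ likes all its neighbors. Such a fork gets $(\frac12,\frac12,0,1)$.
\end{enumerate}
Each of these maximizes a positively weighted sum of utilities in its component. Take all coefficients equal to $1$, except that $v_2$ has coefficient $2$ in the case $(\frac12,\frac12,\frac12)$ and $w$ has coefficient $2$ in the case $(\frac13,\frac13,\frac13,\frac23)$. In these two cases the weighted sum is the total load of the two inner vertices, both of which are saturated. In the other cases it is the size of the fractional matching, which is maximum. By inspection, for every arc $s\to s'$, the utility $u_s$ is at least $\frac14$ and at least the weight of every edge at $s'$.

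Finally, spread the unused capacity of each non-isolated agent evenly over the isolated agents on the other side, and complete the allocation among isolated agents. The result is Pareto-optimal, since an improvement would improve some component. An agent $s$ values the bundle of an isolated agent at $O(1/n)$. As the components are trees, $s$ values any other agent's bundle at zero or at the weight of a single edge at an agent that $s$ likes. So the allocation is envy-free.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.2,pt/.style={circle,fill,inner sep=1.5pt}]
\node[pt,label=left:$a$] (a) at (0,0) {};
\node[pt,label=left:$a'$] (a2) at (0,-1) {};
\node[pt,label=left:$w$] (w) at (0,-2) {};
\node[pt,label=right:$v$] (v) at (2,-0.5) {};
\node[pt,label=right:$z$] (z) at (2,-2) {};
\draw[->,thick] (a)--(v);
\draw[dashed,thick] (a2)--(v);
\draw[->,thick] (v)--(w);
\draw[dashed,thick] (w)--(z);

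\node[pt,label=left:$a$] (c) at (5,0) {};
\node[pt,label=left:$a'$] (c2) at (5,-1) {};
\node[pt,label=left:$w$] (w2) at (5,-2) {};
\node[pt,label=right:$b$] (b) at (7,-0.5) {};
\node[pt,label=right:$v$] (v2) at (7,-2) {};
\draw[<->,very thick] (c)--(b);
\draw[<->,very thick] (c2)--(b);
\draw[<->,very thick] (v2)--(w2);
\draw[->,thick] (v2)--(c);
\draw[->,thick] (v2)--(c2);
\end{tikzpicture}
\caption{Left: a bad fork. Each dashed edge is an arc in either direction, and the five agents have no other arcs. Right: a trigger. The five agents lie in no other mutual pairs, but may lie in any number of other one-way pairs.}
\label{fig}
\end{figure}

Our main result concerns denser markets.

\begin{theorem}\label{thm:dense}
If $200\ln n/n\le p\le\frac1{10}\sqrt{\ln n/n}$, then $\Phi(n,p)=\exp(-n^5p^8)+o(1)$.
\end{theorem}

Let $G$ be the graph of mutual pairs. An agent is \emph{lonely} if it is isolated in $G$, and a \emph{couple} is a component of $G$ with two agents. Put
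\[
c=np^2\le \ell/100,\qquad r=p/(1+p).
\]
Conditioned on $G$, the pairs outside $G$ are independent, and each carries a specified arc with probability $r$.

A \emph{conflict} occurs when a non-lonely agent $v$ likes two $G$-neighbors $a,a'$ of an agent $b\ne v$. It is a \emph{trigger} if $\{a,b,a'\}$ is a component of $G$ and $v$ belongs to a couple; see Figure~\ref{fig}. We count these patterns, construct an EF+PO allocation when there is no conflict, and then show that one trigger rules out every such allocation. In all three lemmas, $p$ lies in the range of Theorem~\ref{thm:dense}.

\begin{lemma}\label{lem:count}
\emph{(a)} If $p=O(n^{-5/8})$, then w.h.p.\ every conflict is a trigger. If $p=o(n^{-5/8})$, then w.h.p.\ there is no conflict.

\emph{(b)} If $p=\Omega(n^{-5/8})$, then w.h.p.\ $G$ has maximum degree at most $\ell$, each side has $(1+o(1))ne^{-c}$ lonely agents, and there are $M=(1+o(1))nce^{-2c}$ couples. The probability that there is no trigger is $\exp(-n^5p^8)+o(1)$.
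\end{lemma}

\begin{proof}
(a) In a conflict, choose a $G$-neighbor $w$ of $v$. The expected number of conflicts with $w\in\{a,a'\}$ is $O(n^4p^7)=o(1)$, and that of the others is $O(n^5p^8)$. If one of the latter is not a trigger, then a further edge of $G$ meets its five agents. This costs another factor $O(p+np^2)=o(1)$.

(b) A given degree exceeds $\ell$ with probability at most $(ec/\ell)^\ell=o(1/n)$. Let $N_A,N_B$ count the three-agent components of $G$ centered in $A$ and in $B$. The number of lonely agents on a side, $M$, and each of $N_A,N_B$ have means asymptotic to $ne^{-c}$, $nce^{-2c}$ and $nc^2e^{-3c}/2$, respectively. Changing one edge of $G$ changes each count by at most $2$, so the Efron--Stein inequality \cite{BLM} bounds each variance by $4nc$. Since $\Omega(n^{-1/4})\le c\le\ell/100$, this is negligible against the squared mean. So all these counts are concentrated.

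Given $G$, there are $M(N_A+N_B)$ potential triggers. They depend on disjoint sets of pairs, and each occurs with probability $r^2$. W.h.p.\ $M(N_A+N_B)r^2=(1+o(1))n^5p^8e^{-5c}$. This is $n^5p^8+o(1)$ when $n^5p^8$ is bounded, and tends to infinity when $n^5p^8$ does.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $p=O(n^{-5/8})$. W.h.p., if the market has no conflict, then it has an EF+PO allocation.
\end{lemma}

\begin{proof}
Put $d=np\ge200\ell$, and call two agents \emph{neighbors} if their pair is not null. W.h.p.\ the following hold.
\begin{enumerate}
\item[(S1)] $G$ has maximum degree at most $4$, at most $n^{0.8}$ agents are non-lonely, and any two agents have at most $8$ common neighbors.
\item[(S2)] Every agent has at least $d/2$ lonely admirers and at most $d/1000$ non-lonely neighbors.
\item[(S3)] Let $S,T$ be sets of lonely agents on opposite sides, with $1\le|S|\le|T|$, such that $T$ misses at most $2|S|$ lonely agents of its side. Then at least $d|S|/8$ arcs run between $S$ and $T$ in each direction.
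\end{enumerate}
Indeed, (S1) follows from first moments, as $n^6p^{10}$ and $n^{11}p^{18}$ are $O(n^{-1/4})$ and $n^2p^2=O(n^{3/4})$. Now condition on $G$. The first count in (S2) is binomial with mean $(1-o(1))d$. The second is at most $4$ plus a binomial with mean $O(dn^{-0.2})$. Each bound therefore fails for a given agent with probability $o(1/n)$. In (S3), $T$ contains at least a third of the lonely agents of its side, so each count has mean at least $d|S|/4$. It is too small with probability at most $e^{-d|S|/32}\le n^{-6|S|}$, and there are $O((n+1)^{3|S|})$ choices of $(S,T)$ for each value of $|S|$.

Put $\eta=1/160$. We construct $x$ in three steps. First, give every mutual pair the weight $8\eta=1/20$.

Second, consider a non-lonely agent $w$. Call a non-lonely agent $w'\ne w$ a \emph{rival} of $w$ if $w'$ likes a $G$-neighbor of $w$. There are at most $4d/1000$ rivals, and each likes at most $8$ admirers of $w$. So at least $d/4$ lonely admirers of $w$ are liked by no rival. Spread the remaining capacity of $w$ evenly over them. These weights are at most $4/d\le\eta$. After this is done for all $w$, each lonely agent $v$ has remaining capacity $\rho_v\in[0.99,1]$, by (S2).

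Third, let $A',B'$ be the sets of lonely agents on the two sides. All other agents are saturated, so $\rho(A')=\rho(B')$. We claim that the arcs from $A'$ to $B'$ can be given weights at most $\eta$ so that each lonely $v$ has load exactly $\rho_v/2$. By the max-flow min-cut theorem, it suffices that for all $S\subseteq A'$ and $T\subseteq B'$,
\[
2\eta\cdot\#\{\text{arcs from $S$ to $T$}\}\ \ge\ \rho(S)-\rho(B'\setminus T)\ =\ \rho(T)-\rho(A'\setminus S).
\]
Assume that the right side is positive and that $|S|\le|T|$; the case $|T|\le|S|$ is symmetric. Then $|B'\setminus T|\le2|S|$, so by (S3) the left side is at least $\eta d|S|/4\ge|S|$. This proves the claim. Doing the same with the arcs from $B'$ to $A'$ completes the allocation.

To see that $x$ is Pareto-optimal, weight the utility of each lonely agent by $2$ and every other utility by $1$. Each pair contributes at most $2$ per unit to the weighted sum, and each pair used by $x$ contributes exactly $2$.

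It remains to check envy. A lonely agent has utility at least $0.495$, and by (S1) values any other bundle at most $8/20$. A non-lonely agent $v$ has utility at least $8\eta$. Consider the bundle of $v'\ne v$. If $v$ likes no $G$-neighbor of $v'$, it is worth at most $8\eta$ to $v$, by (S1). Otherwise $v$ likes exactly one $G$-neighbor of $v'$, since there is no conflict. As $v$ is then a rival of $v'$, it likes nothing else in this bundle, and values the bundle at exactly $8\eta$.
\end{proof}

For the converse, we derive prices from Pareto optimality and use envy-freeness to pass information along chains of agents. This plan was used in \cite{TV2} to equalize budgets in specially constructed one-sided markets. Here the market may contain only one trigger, so conclusions about almost all agents do not suffice. Most of the proof shows that there are no exceptional agents at all.

\begin{lemma}\label{lem:nonexist}
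Let $p=\Omega(n^{-5/8})$. W.h.p., if the market has a trigger, then it has no EF+PO allocation.
\end{lemma}

\begin{proof}
\textbf{Properties of the random market.} Assume that $G$ is as in Lemma~\ref{lem:count}(b). Let $\lambda$ be the number of lonely agents in $B$, and put
\[
K=\lceil3\ell/p\rceil,\qquad D=rM,\qquad k=r\lambda,\qquad \delta=k^{-0.45},\qquad h=\lceil k^{0.65}\rceil .
\]
Treating $c\le1$ and $1\le c\le\ell/100$ separately, we find
\begin{equation}\label{eq:par}
D=\Omega(n^{1/8}),\qquad \Omega(n^{3/8})\le k\le\sqrt n,\qquad kr\le\tfrac12,\qquad M(kr)^2=\Omega(k^{2/3}).
\end{equation}
For the last estimate, note that $M(kr)^2\sim nc^3e^{-4c}$ and $nc^3=(np)^{2/3}(n^5p^8)^{2/3}$. Also $rK\le4\ell$, so $K=o(M)$ and $K=o(\lambda)$. W.h.p.\ the following hold, as do their counterparts with $A$ and $B$ exchanged.
\begin{enumerate}
\item[(R1)] Between any two sets of $K$ agents on opposite sides there are arcs in both directions.
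\item[(R2)] Every agent likes at most $2D$ members of couples, and is liked by at most $2D$. For every nonempty set $T$ of agents on one side, at least $\frac M4\min(1,r|T|)$ couples contain an agent liked by a member of $T$. The same lower bound holds for couples containing an admirer of a member of $T$.
\item[(R3)] Every agent of $A$ has between $(1-\delta)k$ and $(1+\delta)k$ lonely admirers, and likes at most $2k$ lonely agents.
\item[(R4)] Let $Z\subseteq A$ with $1\le|Z|<K$. Put $y=r|Z|$, and let $Y$ be the set of lonely agents who like a member of $Z$. Then $|Y|\ge(1-\delta)(1-e^{-y})\lambda$, and all but at most $K$ agents of $A$ have at most $(e^{-y}+2\delta)k$ lonely admirers outside $Y$.
\item[(R5)] Every couple member $v\in A$ can be assigned $h$ disjoint two-element sets of its lonely admirers, each with a \emph{witness}: a couple member in $A\setminus\{v\}$ who likes both agents in the set. This can be done so that no agent is a witness more than $100h$ times in total.
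\end{enumerate}

Property (R1) fails with probability at most $2n^{2K}e^{-pK^2}=o(1)$. For the others, condition on $G$. The first sentence of (R2), and (R3), follow from Chernoff's bound. For the rest of (R2), it suffices to consider $|T|\le\lceil1/r\rceil$. The couples qualify independently, each with probability at least $1-(1-r)^{|T|}\ge0.6\min(1,r|T|)$. So a given $T$ fails with probability $e^{-\Omega(D|T|)}$, and a union bound applies.

In (R4), $|Y|$ is binomial with mean at least $(1-e^{-y})\lambda=\Omega(k|Z|/\ell)$. It is too small with probability $\exp(-\Omega(k^{0.1}|Z|/\ell))$, which permits a union bound over $Z$. Expose the pairs at $Z$, and suppose that $|Y|$ is not too small. Then $\lambda-|Y|\le(e^{-y}+\delta)\lambda$. The agents of $A\setminus Z$ violate the second bound independently, each with probability at most $\exp(-k^{0.1}/3)$, and those of $Z$ never do. The probability that some such $Z$ has $K$ violators is at most $n^{2K}\exp(-Kk^{0.1}/3)=o(1)$.

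For (R5), order the $M$ couple members in $A$ cyclically. The \emph{candidates} of $v$ are its $J=\lceil40h/(kr)^2\rceil$ successors, where $J=o(M)$ by \eqref{eq:par}. Expose the lonely admirers of $v$, and suppose that their number is as in (R3). Go through the candidates in order, taking a new set whenever a candidate likes two unused lonely admirers of $v$. Until $h$ sets have been taken, at least $\lceil k/2\rceil$ admirers are unused. So each candidate succeeds with conditional probability at least
\[
\binom{\lceil k/2\rceil}{2}r^2(1-r)^{k/2}\ \ge\ (kr)^2/20 .
\]
Hence we obtain $h$ sets with probability $1-e^{-\Omega(h)}$. To bound how often $v'$ is a witness, expose the lonely agents it likes, and suppose that there are at most $2k$. Each of the $J$ agents having $v'$ as a candidate is liked by two of these with probability at most $2(kr)^2$, independently. As $2(kr)^2J\le81h$, more than $100h$ of them are with probability $e^{-\Omega(h)}$. Union bounds over $v$ and $v'$ give (R5).

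The rest of the proof is deterministic. Fix a market with these properties and a trigger, and suppose that $x$ is an EF+PO allocation.

\textbf{Propagation.} Let $S$ and $F$ be sets of couples, with $S\ne\emptyset$ and $|S|\ge2|F|$. Suppose that one of the following holds:
\begin{itemize}
\item every couple containing an agent liked by a member of a couple in $S\setminus F$ belongs to $S$;
\item every couple containing an admirer of a member of a couple in $S\setminus F$ belongs to $S$.
\end{itemize}
Then $|S\setminus F|\ge K$, and $S$ misses fewer than $K$ couples. Indeed, (R2) gives $|S|\ge\frac M4\min(1,r|S|/2)$. Since $D>8$, the minimum must be $1$. So $|S\setminus F|\ge M/8\ge K$, and (R1) gives the second conclusion.

\textbf{Prices.} A point of a polytope is Pareto-optimal for finitely many linear functions if and only if it maximizes a combination of them with strictly positive coefficients \cite{Is}. By linear programming duality, there are thus $\alpha_v>0$ and real \emph{prices} $\pi_v$ such that
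\begin{equation}\label{eq:dual}
\alpha_v\mathbf 1[v\to w]+\alpha_w\mathbf 1[w\to v]\ \le\ \pi_v+\pi_w
\end{equation}
for all pairs, with equality when $x_{vw}>0$. Say that $v$ \emph{buys} $w$ if $x_{vw}>0$ and the pair is one-way with $v\to w$. In that case $\pi_w=\alpha_v-\pi_v$, and $w$ has the lowest price among the agents that $v$ likes.

Let the \emph{thresholds} $\tau_A,\tau_B$ be the $K$th smallest prices on the two sides. By (R1) and \eqref{eq:dual}, $\tau_A+\tau_B>0$. Call an agent
\begin{itemize}
\item \emph{cheap} if its price is below the threshold of its side;
\item \emph{poor} if it likes a cheap agent;
\item \emph{rich} if all the agents it likes are priced above their threshold.
\end{itemize}
Let $E$ be the set of agents that are cheap or rich. Each side has fewer than $K$ cheap agents and, by (R1), fewer than $K$ rich ones. Call a pair \emph{exceptional} if it meets $E$, and let $\xi_v$ be the weight of $x$ on exceptional pairs at $v$. Then $\sum_v\xi_v\le2|E|$. We need four facts.
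\begin{enumerate}
\item[(P1)] Null pairs of positive weight are exceptional. Poor agents buy only cheap agents. An agent priced above its threshold is bought only by rich agents.
\item[(P2)] If $v$ is not poor and buys some agent, then every $G$-neighbor $w$ of $v$ has weight at least $1-\xi_w$ on mutual pairs.
\item[(P3)] If $\{v,w\}$ is a couple and $v$ is not poor, then either $v$ buys nothing, so that $u_v=x_{vw}$, or $x_{vw}\ge1-\xi_w$.
\item[(P4)] $\sum_{v\in A\cup B}(1-u_v)\ge\lambda$.
\end{enumerate}
A null pair of positive weight has $\pi_v+\pi_w=0<\tau_A+\tau_B$, so it has a cheap end. The rest of (P1) holds because a buyer pays the lowest price among the agents it likes. For (P2), say $v\in A$. Then $\alpha_v-\pi_v\ge\tau_B$, and \eqref{eq:dual} gives $\alpha_w-\pi_w\le-\tau_B$. Thus $\pi_w>\tau_B$, and anyone that $w$ buys has price at most $-\tau_B<\tau_A$. With (P1), this shows that every non-mutual pair of positive weight at $w$ is exceptional. Fact (P3) is a special case of (P2). Fact (P4) holds because each pair at a lonely agent of $B$ is worthless to one of its ends.

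We distinguish three cases.

\textbf{Case 1: $E\ne\emptyset$ and at most $|E|/\ell^2$ agents are cheap.} The set $R$ of rich agents on some side satisfies $|E|/3\le|R|<K$. Put $\gamma=n^{-1/50}$. Let $F$ be the set of couples with a poor member or a member $v$ with $\xi_v>\gamma$. By (R2),
\[
|F|\le 2D|E|/\ell^2+2|E|/\gamma=o(D|E|/\ell).
\]
Let $S$ be the set of couples with a member of utility at least $1-\gamma$. An agent $v$ liked by a member of $R$ is priced above its threshold, so $u_v\ge1-\xi_v$ by (P1). By (R2), $\Omega(D|E|/\ell)$ couples contain such an agent, and those outside $F$ belong to $S$. Hence $S\neq\emptyset$ and $|S|\ge2|F|$.

By (P3), each couple in $S\setminus F$ has weight at least $1-\gamma$. By \eqref{eq:ef}, every admirer of one of its members has utility at least $1-\gamma$. Propagation gives $|S\setminus F|\ge K$. By (R1), all but at most $2K$ agents therefore have utility at least $1-\gamma$. So $\sum_v(1-u_v)\le2K+2n\gamma$. This contradicts (P4), since $K=o(\lambda)$ and $\lambda=\Omega(n^{0.99})$.

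\textbf{Case 2: more than $|E|/\ell^2$ agents are cheap.} We show that some couple member cannot be fully matched. By symmetry, assume that $A$ has at least as many cheap agents as $B$. Let $Z$ be the set of cheap agents in $A$, so that $|E|\le2\ell^2|Z|$. Let $y\le4\ell$ and $Y$ be as in (R4). We say that $y$ is \emph{large} if $y>k^{-0.4}$, and \emph{small} otherwise. Put $t=|Z|/((1-\delta)|Y|)$. By (R4),
\begin{equation}\label{eq:t}
tk\ \le\ \frac{y}{(1-\delta)^2(1-e^{-y})}\ =\ O(\ell).
\end{equation}
Call an agent \emph{low} if its utility is at most $t$, and \emph{thin} if every pair at it has weight at most $t$. By \eqref{eq:ef}, an agent liked by a low agent is thin. The members of $Y$ are lonely and poor, so they obtain utility only from $Z$. Their total utility is thus at most $|Z|$, and the set $Y_0$ of low members of $Y$ has size at least $\delta|Y|$.

If $y$ is large, then $|Y_0|=\Omega(k^{0.15}/r)$, so $|Y_0|\ge K$.

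If $y$ is small, we claim that in all but $o(M)$ couples both members are low. Let $S$ be the set of couples of weight at most $t$. Let $F$ be the set of couples with a poor member or a member $v$ with $\xi_v>\frac12$. Then $|F|\le4D|Z|+4|E|=O(yM)$. Applying (R2) to $Y_0$ gives $|S|=\Omega(M\min(1,\delta ky))$, so $S\ne\emptyset$ and $|S|\ge2|F|$. By (P3), both members of a couple in $S\setminus F$ are low, so every couple containing an agent they like is in $S$. By propagation, $S\setminus F$ misses at most $K+|F|=o(M)$ couples. This proves the claim.

For either size of $y$, there are at least $K$ low agents in $B$. By (R1), all but at most $K$ agents of $A$ are thin.

Let $W$ be the set of agents of $B$ that are neither lonely nor poor and that buy some agent. By (P2), each has a $G$-neighbor $v\in A$ with weight at least $1-\xi_v$ on mutual pairs. Since $G$ has maximum degree at most $\ell$ and $\ell t<\frac12$, such a $v$ is not thin or has $\xi_v>\frac12$. Hence $|W|\le\ell(K+4|E|)=O(\ell K)$. By (R2), there are $O(\ell KD)=O(\ell^2M)$ arcs from $W$ to members of couples.

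Now choose a couple $\{v,w\}$, with $v\in A$, such that
\begin{enumerate}
\item[(i)] $v$ is thin and has at most $\ell^3$ admirers in $W$;
\item[(ii)] $\xi_v+\xi_w\le y/\ell^2$;
\item[(iii)] $v$ has at most $(e^{-y}+2\delta)k$ lonely admirers outside $Y$;
\item[(iv)] if $y$ is small, at least $h/2$ of the sets assigned to $v$ in (R5) have a low witness.
\end{enumerate}
This is possible because each condition excludes only $o(M)$ couples. For (i), this follows from the last two paragraphs. For (ii), use $\sum_s\xi_s\le4\ell^2|Z|=4\ell^2yM/D$. For (iii), use (R4). For (iv), only $o(M)$ witnesses are not low, and each is used at most $100h$ times.

Consider how $v$ is matched. The pair $vw$ has weight at most $t$. Whatever $v$ buys is counted in $\xi_v$: if $v$ is poor this is (P1), and otherwise $v$ buys nothing, by (P3) and (ii). Null pairs, and purchases of $v$ by poor agents, are also counted in $\xi_v$. Purchases of $v$ by members of $W$ have total weight at most $\ell^3t$. What remains is the weight $\mu$ bought by lonely agents outside $Y$. Thus
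\begin{equation}\label{eq:mu}
\mu\ \ge\ 1-y/\ell^2-(\ell^3+1)t\ \ge\ 1-y/\ell^2-\delta .
\end{equation}

If $y$ is large, then (i), (iii) and \eqref{eq:t} give
\[
\mu\ \le\ (e^{-y}+2\delta)kt\ \le\ \frac{y}{e^y-1}+O(\delta\ell)\ \le\ 1-\frac{\min(y,1)}3+O(\delta\ell).
\]
This contradicts \eqref{eq:mu}, since $y/\ell^2$ and $\delta\ell$ are both $o(\min(y,1))$.

If $y$ is small, let $\{z,z'\}$ be a set assigned to $v$ that has a low witness. This witness does not envy $v$, so $x_{vz}+x_{vz'}\le t$. Summing over all lonely admirers of $v$, and using (R3), (i), (iv) and \eqref{eq:t}, we get
\[
\mu\ \le\ \bigl((1+\delta)k-h/2\bigr)t\ \le\ 1-\tfrac12k^{-0.35}+O(k^{-0.4}).
\]
This also contradicts \eqref{eq:mu}.

\textbf{Case 3: $E=\emptyset$.} Now no agent is poor and every $\xi_v$ is zero. By (P3), both members of any couple have utility equal to its weight. By \eqref{eq:ef}, propagation with $F=\emptyset$ applies to the set of couples of minimum weight, and also to the set of couples of maximum weight. Each set misses fewer than $K$ couples, so they intersect. Hence all couples have the same weight $\theta$, and $\theta>0$ by \eqref{eq:ef}. By (R2), every agent likes a member of a couple, so every agent has utility at least $\theta$. By (P4), $\theta<1$.

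Finally, consider the trigger, with the component $\{a,b,a'\}$ and the couple member $v$. Since $v$ does not envy $b$,
\[
\theta=u_v\ge x_{ab}+x_{a'b}.
\]
If $a$ or $a'$ buys some agent, then the right side is $1$, by (P2). Otherwise it equals $u_a+u_{a'}\ge2\theta$. Both contradict $0<\theta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
By passing to subsequences, assume that $n^5p^8$ has a limit in $[0,\infty]$. If the limit is $0$, then $\Phi\to1$ by Lemmas~\ref{lem:count}(a) and~\ref{lem:exist}. If it is infinite, then $\Phi\to0$ by Lemmas~\ref{lem:count}(b) and~\ref{lem:nonexist}. Otherwise the three lemmas show that w.h.p.\ an EF+PO allocation exists if and only if there is no trigger. Lemma~\ref{lem:count}(b) gives the probability of this event.
\end{proof}

For fixed $\epsilon>0$, a random bipartite graph with $n$ vertices on each side and edge probability at least $(1+\epsilon)\ln n/n$ has a perfect matching w.h.p.\ \cite{ER}. So for $p\ge(1+\epsilon)\sqrt{\ln n/n}$, the graph $G$ has one w.h.p. It gives every agent utility $1$ and is therefore EF+PO. Together with the two theorems, this yields the five phases.

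\begin{corollary}
Let $p=n^{-s}$ for a fixed $s\ge0$. Then
\[
\lim_{n\to\infty}\Phi(n,p)=
\begin{cases}
1 & \text{if } s\in[0,\frac12)\cup(\frac58,1)\cup(\frac54,\infty),\\[2pt]
0 & \text{if } s\in[\frac12,\frac58)\cup[1,\frac54),\\[2pt]
e^{-1} & \text{if } s=\frac58,\\[2pt]
e^{-6} & \text{if } s=\frac54.
\end{cases}
\]
\end{corollary}

This contrasts with symmetric dichotomous utilities, for which EF+PO allocations exist at every density \cite{BM}. The obstructions also differ from the dichotomous example of \cite{TV1}. The arcs of that example form a fork with $z\to w\to v$, which is harmless once enough isolated agents are present; reversing all its arcs gives a bad fork. A trigger with no further arcs is harmless too, as one sees by taking $x_{vw}=1$ and $x_{ab}=x_{a'b}=\frac12$. It becomes an obstruction only through the rest of the market.

Our results do not determine $\Phi$ in the two constant-factor windows around $\ln n/n$ and $\sqrt{\ln n/n}$. We also leave open the case of utilities drawn from a continuous distribution.

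\begin{thebibliography}{99}

\bibitem{BG} Y.~Bai and P.~G\"olz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. In \emph{IJCAI}, 2022. arXiv:2109.08971.

\bibitem{BM} A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica}, 72(1):257--279, 2004.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DGKPS} J.~P. Dickerson, J.~Goldman, J.~Karp, A.~D. Procaccia and T.~Sandholm. The computational rise and fall of fairness. In \emph{AAAI}, 2014.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On random matrices. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8:455--461, 1964.

\bibitem{HZ} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem{Is} H.~Isermann. Proper efficiency and the linear vector maximum problem. \emph{Operations Research}, 22(1):189--191, 1974.

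\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{MS} P.~Manurangsi and W.~Suksompong. When do envy-free allocations exist? In \emph{AAAI}, pages 2109--2116, 2019. arXiv:1811.01630.

\bibitem{TV1} T.~Tr\"obst and V.~V. Vazirani. Two-sided matching markets: Impossibility results on existence of efficient and envy free solutions. arXiv:2310.16807, 2023.

\bibitem{TV2} T.~Tr\"obst and V.~V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. \emph{Mathematics of Operations Research}, 2025. doi:10.1287/moor.2024.0770. arXiv:2402.08851.

\end{thebibliography}

\end{document}
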